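\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathbf R}
\newcommand{\Id}{\mathbf I}
\newcommand{\Lap}{\mathbf L}
\newcommand{\cc}{\mathbf c}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{Reach by Resolvent: A Short Proof of the Reach Gap\\ for Ratio Filters on the Directed Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph filter of degree $K$ in the shift cannot carry a signal further than $K$ hops. Chan, Petruso and Van De Ville showed that their ratio filter escapes this limit on the directed cycle, where its reach follows a combination of Bernoulli polynomials. Their proof passes through a second-order recurrence, an induction, a continuum limit and an ansatz. We replace these steps by one finite geometric series. The resolvent of the operator behind the filter has a geometric impulse response, and a change of variable turns this response into the function that defines the Bernoulli polynomials. The computation is exact, and covers all orders and all nodes at once. It gives the reach theorem with an error bound and under weaker assumptions. We also show that the printed statement fails in two situations, and prove what holds there instead.
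\end{abstract}

\section{Introduction}
\label{sec:intro}

Graph convolutional networks are usually built from low-degree polynomials in a local shift operator \citep{defferrard2016,kipf2017}. Distant nodes then interact only after many layers, which makes long-range dependencies hard to learn \citep{digiovanni2023}.

For directed graphs, \citet{chan2026twins} address this with the ratio filter of \citet{chan2026graph}, a polynomial in the quotient of the asymmetric and dissipative parts of the Laplacian. Their main guarantee is the reach theorem (their Theorem~5), which compares three filters on the directed cycle. The response of a shift polynomial stops after $K$ hops, that of the heat filter decays factorially, and that of the ratio filter follows a polynomial profile around the whole cycle.

The last claim takes most of the work, because the powers of the quotient operator are computed one after another. We compute their generating function instead. It is a first-order recursive filter, so its impulse response can be written down directly.

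\paragraph{Contributions.}
(1) We derive the impulse response of every power of the quotient operator from a finite geometric series and the definition of the Bernoulli polynomials, without induction, differential equations or residues. (2) We deduce the reach theorem, with an error bound in place of its sign ``$\approx$'', at every node other than the source, and for $N>K$ instead of $N\ge 3K+2$. (3) We determine the nodes at which the printed heat bound is valid, and the fixed coefficient vectors for which the printed ratio approximation is valid.

\section{Shift, Dissipative, and Quotient Operators}
\label{sec:operators}

\subsection{The spectral split on the directed cycle}

Let $\mathcal C_N$, $N\ge2$, be the directed cycle on $\mathcal V=\{0,\dots,N-1\}$.\footnote{Appendix~\ref{app:notations} lists the notation, and Appendix~\ref{app:proofs} contains the proofs.} Its shift $\W$ moves an impulse from node $v$ to node $v+1 \bmod N$. It is unitary, and its eigenvalues are the $N$-th roots of unity $z$, each simple. The spectral conjugate \citep{nevanlinna2018} of the Laplacian $\Lap=\Id-\W$ has the same eigenvectors and conjugated eigenvalues, so it is $\Lap^\sharp=\Id-\W^{-1}$. The dissipative and asymmetric parts $\frac12(\Lap\pm\Lap^\sharp)$ and their quotient are
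\begin{equation}
\Lap^\circ=\Id-\tfrac12(\W+\W^{-1}),\qquad
\Lap^\uparrow=\tfrac12(\W^{-1}-\W),\qquad
\R=\Lap^\uparrow(\Lap^\circ)^D .
\label{eq:split}
\end{equation}
Here the Drazin inverse $(\cdot)^D$ inverts the nonzero eigenvalues and keeps the zero one. Thus $\R$ annihilates the constant signal ($z=1$), and on the other eigenvectors of $\W$ its eigenvalue is
\begin{equation}
\frac{z^{-1}-z}{2-z-z^{-1}}=\frac{z+1}{z-1},
\label{eq:mobius}
\end{equation}
as observed by \citet[Theorem~4]{chan2026twins}.

\subsection{Why the resolvent is easier than the powers}

The $k$-th power of \eqref{eq:mobius} has a pole of order $k$ at $z=1$. The resolvent $(\Id-x\R)^{-1}=\sum_{k\ge0}x^k\R^k$ encodes all these powers, yet its eigenvalue at $z\neq1$ is again a M\"obius function:
\begin{equation}
\Bigl(1-x\,\frac{z+1}{z-1}\Bigr)^{-1}=\frac1{1+x}\cdot\frac{1-z}{1-\rho z},
\qquad \rho=\frac{1-x}{1+x}.
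\label{eq:key}
\end{equation}
The pole at $z=1$ has become a zero. Moreover, since $z^N=1$, the factor $1/(1-\rho z)$ is a finite geometric sum.

\section{Receptive field reach}
\label{sec:reach}

\subsection{Impulse response of the quotient operator}

The Bernoulli polynomial $B_m$, of degree $m$, and its rescaling $b_m$ are defined by
\begin{equation}
\frac{y\,e^{sy}}{e^y-1}=\sum_{m\ge0}B_m(s)\frac{y^m}{m!},
\qquad
b_m(s)=\frac{(-1)^{m-1}2^m}{m!}\,N^{m-1}B_m(s).
\label{eq:bernoulli}
\end{equation}
In particular $b_1(s)=2s-1$. Subtracting the series at $s=0$ from the series at $s=1$ leaves $y$, so $B_m(1)=B_m(0)$ for $m\ge2$.

\begin{prop}[Powers of the quotient operator]
\label{prop:powers}
For every $k\ge1$ there are constants $a_{km}$, independent of $N$, such that
\begin{equation}
\R^k=(-1)^k\,\Id+\sum_{d=1}^{N}P_k(d/N)\,\W^d,
\qquad
P_k=b_k+\sum_{m=0}^{k-2}a_{km}\,b_m .
\label{eq:powers}
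\end{equation}
In particular $P_1=b_1$, and for fixed $k$ we have $P_k=b_k+O(N^{k-3})$ uniformly on $[0,1]$.
\end{prop}

Since $\W^N=\Id$, the response of $\R^k$ to an impulse at node $0$ is $P_k(d/N)$ at each node $d\ne0$, and $(-1)^k+P_k(1)$ at node $0$.

\subsection{Comparing the three filters}

Following \citet{chan2026twins}, the reach of a nonzero filter matrix $h$ at node $d$ is
\begin{equation}
S_h(d)=\frac{|h[d,0]|}{\max_{v\in\mathcal V}|h[v,0]|}.
\end{equation}
We write $\|p\|=\max_{s\in[0,1]}|p(s)|$. From now on, the constants in $O(\cdot)$ depend on $K$ only, so the filter coefficients may vary with $N$.

\begin{theorem}[Reach gap]
\label{thm:reach}
Let $N>K\ge1$ and $d\in\mathcal V\setminus\{0\}$.
\begin{enumerate}
\item[(i)] \emph{(Shift filter)} For $h=\sum_{m=0}^K\gamma_m\W^m$, we have $h[d,0]=\gamma_d$ when $d\le K$, and $S_h(d)=0$ when $d>K$.

\item[(ii)] \emph{(Heat filter)} For $h=e^{-t\Lap^\circ}$ with $t>0$,
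\begin{equation}
S_h(d)\le\frac{(t/2)^d}{d!}\quad\text{if }2d+2\le N,
\qquad
S_h(d)\le\frac{(t/2)^d}{d!}+\frac{(t/2)^{N-d}}{(N-d)!}\quad\text{for all }d.
\label{eq:heat}
\end{equation}

\item[(iii)] \emph{(Ratio filter)} Let $h=\sum_{k=0}^K\cc[k]\R^k$ with $\cc\in\mathbb C^{K+1}$, and suppose that $p=\sum_{k=1}^K\cc[k]\,b_k$ is nonzero. Then
\begin{equation}
h[d,0]=p(d/N)+O\Bigl(\frac{\|p\|}{N^2}\Bigr),
\qquad
h[0,0]=\cc[0]+\frac{p(0)+p(1)}2+O\Bigl(\frac{\|p\|}{N}\Bigr),
\label{eq:entries}
\end{equation}
and
\begin{equation}
\left|\,S_h(d)-\frac{|p(d/N)|}{\max_{v\in\mathcal V}|p(v/N)|}\,\right|
\le\frac{|\cc[0]|}{\|p\|}+O\Bigl(\frac1N\Bigr).
\label{eq:ratio}
\end{equation}
The left side of \eqref{eq:ratio} is also at most $C/N$, with $C$ depending only on $\cc$, unless $\cc[k]=0$ for all $k\ge2$ and $|\cc[0]|>|\cc[1]|$.
\end{enumerate}
\end{theorem}

\paragraph{Relation to the original statement.}
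Theorem~5 of \citet{chan2026twins} assumes $N\ge3K+2$. It asserts that the two terms on the left of \eqref{eq:ratio} are approximately equal for $K<d<N-K$. Neither restriction is needed here, and Proposition~\ref{prop:powers} retains the estimate $O(N^{k-3})$ of their proof.

Theorem~\ref{thm:reach} has two provisos that the printed statement lacks, and both are necessary (Appendix~\ref{app:sharp}). First, the left bound in \eqref{eq:heat} is printed for every $d$, but it fails for small $t$ whenever $2d+2>N$, because heat also arrives from the other side of the cycle. Second, in the case excluded at the end of (iii), the response peaks at the source with a height that $p$ does not determine, and the approximation fails. In that case $S_h(d)=|\cc[1]/\cc[0]|\,|1-2d/N|$ exactly.

\section{Related Works}
\label{sec:related}

\paragraph{The original proof.}
The only earlier proof of the reach theorem that we know of is that of \citet{chan2026twins}. They turn $\Lap^\circ\R=\Lap^\uparrow$ into a second-order difference equation between consecutive powers and solve it for $k=1$. They show by induction that the $k$-th response is a polynomial on $k<d<N-k$. They then pass to a differential equation, try Bernoulli polynomials, and fix the integration constants by a mean condition and a parity condition. Proposition~\ref{prop:powers} replaces this whole chain. We keep three things from their paper, all derived again here: identity \eqref{eq:mobius}, the immediate argument for (i), and the termwise comparison of Bessel series in (ii).

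\paragraph{Finite cotangent sums.}
In the Fourier basis, with $j^2=-1$ and $k\ge1$,
\[
\R^k[d,0]=\frac1N\sum_{n=1}^{N-1}\bigl(j\cot(\pi n/N)\bigr)^k e^{2\pi jnd/N}.
\]
Such sums are classical, so Proposition~\ref{prop:powers} is not new as an identity. The case $k=1$ goes back to Eisenstein; see \citet{williams1994} and \citet{berndt2002} for generalizations. The closest formulas are those of \citet[Theorems~3.1 and~3.3]{liu2026} and \citet[Theorem~3.1]{bayad2026}, which could also be used to shorten the original proof. The former rest on partial fractions and iterated Laurent series, with an auxiliary variable to remove the singular term. The latter rest on the residue theorem, with estimates along the contour and a separate case for $d=0$. Both have to handle the high-order pole, which \eqref{eq:key} removes at the outset.

\paragraph{Generating functions and resolvents.}
Summing over the exponent is an established method for sums over roots of unity \citep{gessel1997,chu1999}. \citet{ejsmont2021} obtain the generating function of unweighted cotangent sums from a characteristic polynomial. It involves $\arctan$ in the way that ours involves $\artanh$. \citet{jorgenson2023} use the resolvent of the undirected cycle to generate weighted cosecant sums, and evaluate it through Laplace transforms of Bessel functions. We apply the same principle to $\R$, for which a geometric sum is enough.

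\paragraph{Heat kernel on the cycle.}
The heat kernel of the cycle is the periodization of the Bessel kernel of the infinite path \citep{karlsson2006,dowker2012}. The original proof of (ii) keeps only one term of this periodization. To control the others we use that the Bessel function decreases with its order \citep[\S10.37]{dlmf}, and we include a short proof of this classical fact.

\section{Examples}
\label{sec:examples}

\paragraph{Settings.}
The proof of Proposition~\ref{prop:powers} identifies $a_{km}$ as the coefficient of $x^k$ in $x(\artanh x)^{m-1}/(1-x^2)$. The first three orders are
\[
P_1(s)=2s-1,\qquad
P_2(s)=-2NB_2(s)-\frac2{3N},\qquad
P_3(s)=\frac43N^2B_3(s)+2s-1 .
\]
These can be checked by hand on $\mathcal C_3$, where $\R=\frac13(\W^2-\W)$.

\paragraph{Results.}
Direct multiplication gives $\R^2=\frac19(\W+\W^2-2\Id)$ and $\R^3=-\frac13\R$. For $k=1,2,3$, the responses at node $1$ are $-\frac13,\frac19,\frac19$, which equal $P_k(1/3)$. At node $0$ they are $0,-\frac29,0$, which equal $(-1)^k+P_k(1)$.

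\section{Conclusion}

Bernoulli polynomials appear in the reach of the ratio filter because the resolvent of the quotient operator is their generating function, up to a change of variable and an elementary factor. The reach theorem follows by reading off coefficients and normalizing.

\paragraph{Outlooks and limitations.}
The argument uses $\W^N=\Id$ and, like the original theorem, is specific to the cycle. We do not track how the constants grow with $K$. The numerical estimate of worst-case reach that \citet{chan2026twins} report after their theorem is a separate claim, which we do not address.

\appendix

\section{Notations}
\label{app:notations}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$\W,\ \Id,\ \mathbf 1$ & Cyclic shift, identity matrix, all-ones vector\\
$\Lap^\circ,\ \Lap^\uparrow,\ \R$ & Dissipative, asymmetric and quotient operators, \eqref{eq:split}\\
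$h[d,0],\ S_h(d)$ & Response and reach at node $d$ of an impulse at node $0$\\
$B_m,\ b_m$ & Bernoulli polynomial and its rescaling, \eqref{eq:bernoulli}\\
$p,\ \|p\|$ & Profile $\sum_{k=1}^K\cc[k]\,b_k$ and its maximum modulus on $[0,1]$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the Proposition and the Theorem}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:powers} (Powers of the quotient operator)}

Let $x\neq0$ be real and small, and let $\rho=(1-x)/(1+x)$. For $z^N=1$, a geometric sum gives
\[
\frac{1-z}{1-\rho z}
=\frac{1-z}{1-\rho^N}\sum_{d=0}^{N-1}\rho^dz^d
=1+\sum_{d=1}^{N}\frac{\rho^d-\rho^{d-1}}{1-\rho^N}\,z^d .
\]
Insert this in \eqref{eq:key} and use $1-\rho^{-1}=-2x/(1-x)$. Comparing eigenvalues yields
\begin{equation}
\sum_{k\ge0}x^k\R^k
=\frac{\mathbf 1\mathbf 1^T}N+\frac{\Id}{1+x}
+\sum_{d=1}^N\frac{2x}{1-x^2}\,\frac{\rho^d}{\rho^N-1}\,\W^d .
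\label{eq:resolvent}
\end{equation}
The projector $\mathbf 1\mathbf 1^T/N$ accounts for $z=1$, where the resolvent has eigenvalue $1$ and the right side of \eqref{eq:key} vanishes.

Now take $s=d/N$ and $y=N\log\rho=-2N\artanh x$ in \eqref{eq:bernoulli}. The weight of $\W^d$ in the last sum becomes
\[
\frac{2x}{1-x^2}\,\frac{e^{sy}}{e^y-1}=\sum_{m\ge0}b_m(d/N)\,\phi_m(x),
\qquad
\phi_m(x)=\frac{x\,(\artanh x)^{m-1}}{1-x^2}.
\]
Since $\artanh x=x+x^3/3+\cdots$, we have $\phi_m(x)=x^m+\sum_{k\ge m+2}a_{km}x^k$, with coefficients that do not involve $N$. For $k\ge1$, the coefficient of $x^k$ in \eqref{eq:resolvent} is therefore \eqref{eq:powers}. The final estimate holds because $b_m$ is $N^{m-1}$ times a fixed polynomial. \qed

\subsection{Proof of Theorem~\ref{thm:reach} (Reach gap)}

\paragraph{(i) Shift filter.}
For $m\le K<N$, the matrix $\W^m$ moves the impulse to node $m$. Hence $h[d,0]$ is $\gamma_d$ for $d\le K$ and $0$ for $d>K$.

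\paragraph{(ii) Heat filter.}
For $n\ge0$ put $w_n=(t/2)^n/n!$ and $I_n=\sum_{\ell\ge0}w_\ell w_{n+\ell}$, the modified Bessel function at $t$. By \eqref{eq:split}, $e^th=e^{t\W/2}e^{t\W^{-1}/2}=\sum_{r,\ell\ge0}w_rw_\ell\W^{r-\ell}$. Collecting terms by $r-\ell$ gives
\begin{equation}
e^th[d,0]=\sum_{m\ge0}\bigl(I_{mN+d}+I_{mN+N-d}\bigr),
\qquad
e^th[0,0]\ge\sum_{m\ge0}I_{mN}.
\label{eq:periodic}
\end{equation}
From $w_{r+d}=w_rw_d/\binom{r+d}{d}$ we get $I_{n+d}\le w_dI_n$, and likewise $I_{n+N-d}\le w_{N-d}I_n$. Summing over $n=mN$ shows that $S_h(d)\le h[d,0]/h[0,0]\le w_d+w_{N-d}$.

For the sharper bound, note that $w_\ell w_{n+\ell+1}\le w_{\ell+1}w_{n+\ell}$. The AM--GM inequality then gives $2w_\ell w_{n+\ell+1}\le w_\ell w_{n+\ell}+w_{\ell+1}w_{n+\ell+1}$, and summing over $\ell$ gives $I_{n+1}\le I_n$. So if $N-d\ge d+2$,
\[
I_{n+d}+I_{n+N-d}\le I_{n+d}+I_{n+d+2}
=\sum_{\ell\ge0}w_\ell w_{n+\ell+d}\Bigl(1+\frac{\ell}{n+\ell+d+1}\Bigr)\le w_dI_n,
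\]
because the bracket is at most $1+\ell\le\binom{n+\ell+d}{d}$. Summing over $n=mN$ now shows that $S_h(d)\le w_d$.

\paragraph{(iii) Ratio filter.}
Rescale $\cc$ so that $\|p\|=1$. The numbers $\cc[k]N^{k-1}$, $1\le k\le K$, are the coordinates of $p$ in the family $(-1)^{k-1}2^kB_k/k!$, which is linearly independent and does not involve $N$. All norms on its span are equivalent, so
\begin{equation}
\cc[k]=O(N^{1-k})\quad(1\le k\le K),\qquad \|p'\|=O(1).
\label{eq:norms}
\end{equation}
Summing \eqref{eq:powers} with these weights gives
\[
h[d,0]=p(d/N)+O(N^{-2}),\qquad h[0,0]=\cc[0]-\cc[1]+p(1)+O(N^{-1}).
\]
This is \eqref{eq:entries}, since $p(1)-p(0)=2\cc[1]$.

Let $H=\max_{v\in\mathcal V}|h[v,0]|$ and $M=\max_{v\in\mathcal V}|p(v/N)|$; the latter is positive because $\deg p<N$. Every point of $[0,1]$ lies within $1/N$ of some $v/N$ with $1\le v\le N-1$, so $\max_{v\ne0}|p(v/N)|=1-O(1/N)$ by \eqref{eq:norms}. Together with \eqref{eq:entries}, this gives
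\[
|1-M|=O(1/N),\qquad |1-H|\le|\cc[0]|+O(1/N).
\]
Both $S_h(d)$ and $\sigma=|p(d/N)|/M$ lie in $[0,1]$, and $HS_h(d)-M\sigma=O(N^{-2})$. Hence
\[
|S_h(d)-\sigma|\le|1-H|+|1-M|+O(N^{-2})\le|\cc[0]|+O(1/N),
\]
which is \eqref{eq:ratio}.

For the last claim, suppose first that $\cc[k]\ne0$ for some $k\ge2$. Then $|\cc[0]|=|\cc[0]/\cc[k]|\cdot O(1/N)$ by \eqref{eq:norms}, and the ratio $\cc[0]/\cc[k]$ is unchanged by rescaling. Otherwise $|\cc[1]|=\|p\|=1$ and $h[0,0]=\cc[0]$, so $|\cc[0]|\le|\cc[1]|$ gives $|1-H|=O(1/N)$ directly. \qed

\section{Accompanying information}
\label{app:sharp}

\subsection{The range of the heat bound is exact}

Suppose that $2d+2>N$, that is, $N-d\le d+1$. As $t\to0$, the response peaks at node $0$, where $e^th[0,0]=1+O(t^2)$. By \eqref{eq:periodic}, $e^th[d,0]\ge w_d+w_{N-d}\ge w_d+w_{d+1}$ for $t\le2$. Therefore
\[
\frac{S_h(d)}{w_d}\ge\frac{1+t/(2d+2)}{1+O(t^2)}>1
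\]
for all small $t>0$. This includes $d=\lfloor N/2\rfloor$, so reading $d$ as an undirected distance does not repair the printed bound.

\subsection{The exception and the rate for the ratio filter are exact}

Let $N\ge3$ and $h=\cc[0]\Id+\cc[1]\R$ with $\cc[1]\ne0$. Proposition~\ref{prop:powers} gives $h[0,0]=\cc[0]$ and $h[d,0]=\cc[1](2d/N-1)$ for $d\neq0$. Hence
\[
S_h(d)=\frac{|1-2d/N|}{\max\{|\cc[0]/\cc[1]|,\ 1-2/N\}},
\qquad
\frac{|p(d/N)|}{\max_{v\in\mathcal V}|p(v/N)|}=|1-2d/N|.
\]
If $|\cc[0]|>|\cc[1]|$, the two differ by the factor $|\cc[1]/\cc[0]|$ for every $N$, so this case must be excluded. If $\cc[0]=0$, their difference at $d=\lfloor N/4\rfloor$ is asymptotic to $1/N$, so the rate in \eqref{eq:ratio} cannot be improved.

\end{document}
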